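\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}
\newcommand{\wb}{\mathbf w}
\newcommand{\vb}{\mathbf v}
\newcommand{\xb}{\mathbf x}
\newcommand{\Wb}{\mathbf W}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bz}{\boldsymbol\zeta}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\tO}{\tilde O}
\newcommand{\tOm}{\tilde\Omega}
\newcommand{\tTh}{\tilde\Theta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\sgn}{sgn}
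\DeclareMathOperator{\soft}{soft}

\title{\LARGE The Batch-Size Threshold for the Generalization of Stochastic Gradient Adam in Learning Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether Adam learns the signal in its training data or memorizes the noise depends on the batch size. We locate the transition, up to logarithmic factors, for the two-layer CNN and sparse image model of Tang, Zhang, Cao and Zou. Let $K$ be the number of batches per epoch under random reshuffling, $s$ the sparsity of the noise, and $q$ the degree of the activation. We prove that Adam and AdamW share the threshold $K_\star=\tTh(s^{(q-2)/(2q-2)})$. Above it the test error vanishes. Below it the test error is at least $1/2-o(1)$, provided the batches have at least polylogarithmic size and, for Adam, the weight decay is small. Above the threshold, Adam tolerates polynomially larger weight decay than previously allowed, and AdamW generalizes with polynomially larger batches and any inverse-polynomial weight decay. The threshold differs from both earlier predictions, $\log(1/\epsilon)$ for Adam and about $\sqrt s$ for AdamW, and corrects the corresponding theorems.
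\end{abstract}

\section{Introduction}
Adam \citep{kingma} and AdamW \citep{loshchilov} are the standard optimizers for large neural networks. Both normalize each gradient coordinate by its recent magnitude. The speed of a weight therefore reflects how often it receives a gradient, and the batch size matters even when the learning rate is tiny.

\citet{zou} studied Adam on images made of one feature patch and one sparse noise patch. They showed that full-batch Adam memorizes the noise so quickly that the learned feature changes sign. \citet{tang} considered $K=n/B$ batches per epoch, where $n$ is the sample size and $B$ the batch size. According to their theorems, Adam fails for $K=\Theta(1)$ and succeeds for $K\gtrsim\log(1/\epsilon)$, where $\epsilon$ is the stability constant. AdamW fails for $K=o(s\sigma_p)$ and succeeds for $K=\omega(s\sigma_p\vee\sqrt n)$, where the noise has $s$ entries of scale $\sigma_p$. Both pairs of statements leave a range of batch sizes undecided.

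In this paper we determine where the transition occurs. If $\alpha$ is the strength of the feature noise and $q$ the degree of the activation, the threshold for both optimizers is
\begin{equation}\label{eq:Kstar}
K_\star=\alpha^{1/(q-1)}s\sigma_p .
\end{equation}
Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item Theorem~\ref{thm:adam-large} extends the failure of Adam from $K=\Theta(1)$ to all $K\le (K_\star\wedge n)/\mathrm{polylog}(n)$, which is a power of $n$. Logarithmically many batches per epoch are thus not enough. They do erase the memorized noise, but only after the feature has been lost, and the network then collapses to zero.
\item Theorem~\ref{thm:adam-mini} gives the matching guarantee for $K\ge K_\star\,\mathrm{polylog}(n)$, with test error $e^{-\Omega(s)}$. It enlarges the admissible range of weight decay by a factor $n/\sigma_p$, up to the order at which feature learning stops.
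\item Theorems~\ref{thm:adamw-large} and~\ref{thm:adamw-mini} establish the same threshold for AdamW. The requirement for success drops from $s\sigma_p\vee\sqrt n$ to $K_\star\,\mathrm{polylog}(n)$, and the weight decay no longer has to exceed $B^2/n\wedge1$.
\end{itemize}
The proofs treat the exact Adam recursion and cover every iterate from step $1/\eta$ to any polynomial horizon, where $\eta$ is the learning rate. Our results contradict Theorems 4.2 and 4.4 of \citet{tang} on part of their stated ranges. Section~\ref{sec:main} identifies the steps responsible.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} states the theorems, Section~\ref{sec:outline} outlines their proofs, and Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in Appendices~\ref{app:prelim} and~\ref{app:proofs}.

\paragraph{Notation.}
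We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{x,0\}$ and $\soft(x,c)=\sgn(x)[|x|-c]_+$. The $k$-th entry of $\wb$ is $\wb[k]$, and $\|\Wb\|_\infty$ is the largest absolute entry of $\Wb$. Asymptotics refer to $n\to\infty$. The symbols $\tO,\tOm,\tTh$ hide powers of $\log n$.

\section{Related Work}\label{sec:related}
\paragraph{Adaptive Optimization Methods.}
The comparison of Adam with sign descent goes back to \citet{balles} and \citet{bernstein}. It is known that Adam with an $L_2$ penalty rapidly shrinks weights that receive little gradient \citep{yaguchi,mehta}. Lemma~\ref{lem:upper} is a quantitative form of this effect, which is also the mechanism proposed by \citet{tang}. More recently, \citet{kar} computed the bias that rare large gradients cause in RMSProp for a unigram model.

\paragraph{Implicit bias.}
Full-batch Adam and AdamW are tied to $\ell_\infty$ geometry \citep{zhang,xie}. \citet{baek} showed that per-sample Adam can lose this bias, and \citet{li} described how batch size and momentum affect the margin of stochastic steepest descent. \citet{cattaneo} studied the effect of mini-batch noise on sharpness. These works do not bound the test error in the present model.

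\paragraph{Feature learning.}
We track feature learning and noise memorization separately, as do \citet{allenzhu} and \citet{cao}. The closest works are \citet{zou}, who introduced the model and discovered the sign reversal of the feature, and \citet{tang}, who observed that small batches slow down memorization. The scale~\eqref{eq:Kstar} is implicit in a hypothesis of one AdamW lemma in the latter paper. To our knowledge it has not been shown to be a threshold, or to govern Adam.

\section{Problem Setup}\label{sec:setup}
We use the model of \citet{zou} and \citet{tang}. The training set $\cS=\{(\xb_i,y_i)\}_{i=1}^n$ consists of independent draws from the following distribution $\cD$.

\paragraph{Data Model.}
\begin{definition}\label{def:data}
Let $\vb=(1,0,\dots,0)^\top\in\mathbb R^d$ and let $y$ be uniform on $\{\pm1\}$. Independently, let $\bz$ have i.i.d.\ $\mathcal N(0,\sigma_p^2)$ entries on a uniformly random $s$-subset of $[d]\setminus\{1\}$, and zeros elsewhere. The input $\xb$ consists of the two patches $y\vb$ and $\bxi=\bz-\alpha y\vb$, in random order.
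\end{definition}

\paragraph{Two-layer CNN model.}
\begin{definition}\label{def:model}
With $\sigma(x)=[x]_+^q$, the output for class $j\in\{\pm1\}$ is
\[
F_j(\Wb,\xb)=\sum_{r=1}^m\big[\sigma(\la\wb_{j,r},y\vb\ra)+\sigma(\la\wb_{j,r},\bxi\ra)\big].
\]
The initial weights are i.i.d.\ $\mathcal N(0,\sigma_0^2)$.
\end{definition}

\paragraph{Training algorithm.}
The loss on sample $i$ is $L_i=\log(1+\exp(F_{-y_i}(\Wb,\xb_i)-F_{y_i}(\Wb,\xb_i)))$. Each epoch draws a fresh uniform permutation of $[n]$ and cuts it into $K=n/B$ batches. Step $t\ge0$ uses the batch $\cI_t$. For a real sequence $h$, extended by zero to negative times, put
\[
M_t[h]=(1-\beta_1)\sum_{l\ge0}\beta_1^lh_{t-l},\qquad
V_t[h]=(1-\beta_2)\sum_{l\ge0}\beta_2^lh_{t-l}^2,\qquad
U_t[h]=\frac{M_t[h]}{\sqrt{V_t[h]}+\epsilon}.
\]
Every scalar weight $w$ follows
\begin{equation}\label{eq:update}
w_{t+1}=(1-\eta\lambda_2)w_t+\eta U_t[h],\qquad
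h_t=-\frac1B\sum_{i\in\cI_t}\frac{\partial L_i}{\partial w}(\Wb^{(t)})-\lambda_1w_t .
\end{equation}
\textbf{Adam} is the case $(\lambda_1,\lambda_2)=(\lambda,0)$ and \textbf{AdamW} is the case $(0,\lambda)$. As in the proofs of \citet{tang}, the averages include the current gradient and there is no bias correction. That paper trains in epochs without specifying the order of the samples. Random reshuffling is the usual choice.

\begin{condition}\label{cond}
The numbers $q\ge3$, $D>4$, $\beta_1\in[0,1)$, $\beta_2\in(\beta_1^2,1)$ and $c_\epsilon>0$ are constants, and:
\begin{enumerate}[leftmargin=*]
\item $d=\Theta(n^D)$, $s=\Theta(\sqrt d/n^2)$, $s\sigma_p^2=\tTh(1)$ and $\alpha=\tTh(\sigma_p)$.
\item $\sigma_0=\Theta(d^{-1/4})$ and $\log^2n\le m\le\mathrm{polylog}(n)$.
\item $0<\lambda=\tO(1)$, $n^{-O(1)}\le\eta\le(\lambda\wedge1)^2d^{-2q}$ and $\epsilon=c_\epsilon\lambda\eta$.
\item The number of steps satisfies $1/\eta\le T\le n^{O(1)}$.
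\end{enumerate}
\end{condition}
These are the scalings of \citet{tang}, with the requirements on $m$ and $\eta$ made explicit. Their Appendix A.1 also lists the relation $\alpha=o(s\sigma_p^2/n)$, which in their setting means $D>8$. We need $D>8$ only for AdamW.

\section{Main Results}\label{sec:main}
Let $\err_\cS(\Wb)$ and $\err_\cD(\Wb)$ be the probabilities of $F_y(\Wb,\xb)\le F_{-y}(\Wb,\xb)$ under $\cS$ and $\cD$. All theorems assume Condition~\ref{cond} and that $n$ is large. We write
\[
P=(\log n)^{C_0},
\]
where $C_0$ is a sufficiently large constant depending only on the constants in Condition~\ref{cond}. We have $K_\star=\tTh(s^{(q-2)/(2q-2)})$, so both sides of the threshold occur when $D<8+4/(q-2)$. For example, $q=3$ and $d=n^{10}$ give $K_\star=\tTh(n^{3/4})$, and the critical batch size is $\tTh(n^{1/4})$.

\subsection{Theoretical Results for Adam}
\begin{theorem}[Large-batch Adam]\label{thm:adam-large}
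Suppose $K\le(K_\star\wedge n)/P$, $\lambda\le\sigma_0^{q-2}\sigma_p/(BP)$ and $c_\epsilon\ge6q/(1-\beta_1)$. With probability at least $1-1/\log n$, the Adam iterates satisfy the following for all $t\in[1/\eta,T]$.
\begin{itemize}[leftmargin=*]
\item $\err_\cD(\Wb^{(t)})\ge\frac12-n^{-\Omega(1)}$.
\item If also $K\ge\log^3n$, the network collapses: $\|\Wb^{(t)}\|_\infty\le2\sqrt\eta$.
\end{itemize}
\end{theorem}
Theorem 4.1 of \citet{tang} gives the test error bound only for $K=\Theta(1)$. Their Theorem 4.2 asserts vanishing test error whenever $K\gtrsim\log(1/\epsilon)$ and $\lambda=o(\sigma_0^{q-2}\sigma_p/n)$. Theorem~\ref{thm:adam-large} shows that this is false under random reshuffling, for instance at $B=\sqrt n$ in the example above.

The discrepancy comes from their lemma on ``nearly zero noise memorization''. Its proof counts each step dominated by weight decay as a decrease of order $\eta s\sigma_p$ in $\la\wb,\bxi_i\ra$. The actual decrease is about $\eta\sum_k\bz_i[k]\sgn(\wb[k])$. Early in training the terms have random signs, so this is only of order $\eta\sqrt s\,\sigma_p$.

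\begin{theorem}[Mini-batch Adam]\label{thm:adam-mini}
There is $c=c(q,\beta_1,\beta_2)>0$ with the following property. Suppose $K\ge PK_\star$ and $\lambda\le c\,\sigma_0^{q-2}$. With probability at least $1-n^{-1}$, the Adam iterates satisfy the following for all $t\in[1/\eta,T]$.
\begin{itemize}[leftmargin=*]
\item $\err_\cS(\Wb^{(t)})=0$.
\item $\err_\cD(\Wb^{(t)})\le e^{-\Omega(s)}$.
\end{itemize}
\end{theorem}
The range of $\lambda$ is optimal up to logarithms. If $\lambda\ge2q(3\sigma_0\log n)^{q-2}$, the force~\eqref{eq:feature} on a feature weight is negative throughout $(0,3\sigma_0\log n]$, so no feature grows beyond this interval. This is the obstruction in Corollary 4.3 of \citet{tang}, which left the range between $\sigma_0^{q-2}\sigma_p/n$ and $\sigma_0^{q-2}$ open.

\subsection{Theoretical Results for AdamW}
\begin{theorem}[Large-batch AdamW]\label{thm:adamw-large}
Suppose $D>8$ and $K\le(K_\star\wedge n)/P$. With probability at least $1-n^{-1}$, the AdamW iterates satisfy the following for all $t\in[1/\eta,T]$.
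\begin{itemize}[leftmargin=*]
\item $\err_\cS(\Wb^{(t)})=0$.
\item $\err_\cD(\Wb^{(t)})\ge\frac12-n^{-\Omega(1)}$.
\end{itemize}
\end{theorem}
This is essentially the range covered by the argument of \citet{tang}. Their lemma on ``fitting feature noise'' assumes $\alpha\ge\tTh((Bs\sigma_p/n)^{1-q})$, which says $K=\tO(K_\star)$. Their Theorem 4.4 omits this hypothesis and asserts failure for all $K=o(s\sigma_p)$. The next theorem shows that the hypothesis is necessary.

\begin{theorem}[Mini-batch AdamW]\label{thm:adamw-mini}
Suppose $D>8$ and $K\ge PK_\star$. With probability at least $1-n^{-1}$, the AdamW iterates satisfy the following for all $t\in[1/\eta,T]$.
\begin{itemize}[leftmargin=*]
\item $\err_\cS(\Wb^{(t)})=0$.
\item $\err_\cD(\Wb^{(t)})=O(n^{-3})$.
\end{itemize}
\end{theorem}
Here $\lambda$ may be anything from an inverse polynomial to a polylogarithm. Theorem 4.5 of \citet{tang} requires $K=\omega(s\sigma_p\vee\sqrt n)$ and $\lambda=\tOm(B^2/n\wedge1)$. For $D>8$ we have $s\sigma_p\gg n$, so no batch size meets that requirement.

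\section{Proof Outline of the Main Results}\label{sec:outline}
For a neuron $\wb_{j,r}$ we follow the feature $a=\la\wb_{j,r},j\vb\ra$ and the memorized noise $z_i=\la\wb_{j,r},\bz_i\ra$.

\paragraph{Stage I: Pattern Learning.}
The feature moves by about $\eta$ per step. Each $z_i$ moves by about $\eta s\sigma_p$ per epoch. The force on $a$ is a competition between $a^{q-1}$ and $\alpha z_i^{q-1}$, and the two balance at $K=K_\star$.

The main difficulty is the lower bound on $z_i$ for Adam (Lemma~\ref{lem:lower}). Weight decay moves each coordinate up to $K$ times further than the data do, at a rate that depends on the whole trajectory. We compare with a recursion that is odd and monotone in the initial weight, and monotone in the size of the noise entry. A discrepancy bound for monotone functions then shows that the decay cancels across coordinates, uniformly over all trajectories.

\paragraph{Stage II: Regularization.}
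Below the threshold, every feature becomes negative and can never cross zero again (Lemmas~\ref{lem:flip} and~\ref{lem:trap}). This sign information alone forces a test error near $1/2$ or above (Lemma~\ref{lem:test}).

Above the threshold, Adam erases the noise before it can reverse the leading features. AdamW retains the noise, which reduces the loss and could starve the feature of gradient. Lemma~\ref{lem:apriori} bounds how far memorization can reduce the loss. It also charges all adverse movement of a feature to the bounded movement of the $z_i$.

\section{Conclusion and Limitation}\label{sec:conclusion}
In this model, Adam and AdamW begin to generalize at the same batch size $n/K_\star$, up to logarithmic factors. They differ in how much weight decay they tolerate and in how they fail. For $K\ge\log^3n$ below the threshold, Adam collapses while AdamW interpolates.

Several cases remain open. We do not resolve the polylogarithmic window around $K_\star$, and the failure theorems need $B\ge P$. The AdamW theorems do not cover $4<D\le8$. For $K=\Theta(1)$, Theorem~\ref{thm:adam-large} does not subsume Theorem 4.1 of \citet{tang}: it has a weaker probability bound, loses a polylogarithm in $\lambda$, restricts the constant $c_\epsilon$, and says nothing about training error. We also do not determine the behavior of Adam below the threshold for larger $\lambda$, or under other sampling orders. All results are asymptotic, and we report no experiments.

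\appendix
\section{Preliminaries}\label{app:prelim}
\subsection{Asymptotic Equations}
Put
\[
\Lambda=\log n,\quad \tau=\lceil\Lambda^2\rceil,\quad \delta=\sqrt\eta,\quad \gamma=\alpha^{1/(q-1)},\quad \sigma_1=\sqrt s\,\sigma_p\sigma_0 .
\]
Condition~\ref{cond} gives
\[
\sigma_1=\tTh(\sigma_0),\quad s\sigma_p\sigma_0=\tTh(1/n),\quad \alpha s\sigma_p=\tTh(1),\quad \gamma=n^{-\Omega(1)},\quad K_\star=n^{\Omega(1)},\quad \delta\le(\lambda\wedge1)d^{-q}.
\]
We write $\negl$ for a quantity of size $n^{-\omega(1)}$, and call it negligible. It remains negligible after division by $\epsilon$ or summation over all steps. \emph{The powers of $\Lambda$ hidden in $\tO,\tOm,\tTh$ never depend on $C_0$.} Hence $\tO(1/P)=o(1)$ in each of its finitely many uses.

\subsection{Gradients and Updates}
Fix a neuron $\wb=\wb_{j,r}$ and let $\cB_i$ be the support of $\bz_i$. Define
\[
a=j\wb[1],\qquad z_i=\la\wb,\bz_i\ra,\qquad b_i=\la\wb,\bxi_i\ra=z_i-\alpha jy_ia,
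\]
\[
\ell_i=\frac1{1+\exp(F_{y_i}(\Wb,\xb_i)-F_{-y_i}(\Wb,\xb_i))},\qquad \chi_i=\frac{\mathbf 1\{i\in\cI_t\}}B\,\ell_i\,\sigma'(b_i)\ge0 .
\]
For $k\in\cB_i$ let $g_k=|\bz_i[k]|$ and $u_k=\sgn(\bz_i[k])\wb[k]$, so that $z_i=\sum_{k\in\cB_i}g_ku_k$. We add subscripts for the neuron or the time when needed, and drop indices that are fixed.

The map $U_t$ is odd. So, when the supports are disjoint, $a$ and $u_k$ follow~\eqref{eq:update} with the forces
\begin{align}
\text{for }a:\quad h_t&=\frac1B\sum_{i\in\cI_t}\ell_i\sigma'(jy_ia)-\alpha\sum_{i=1}^n\chi_i-\lambda_1a,\label{eq:feature}\\
\text{for }u_k:\quad h_t&=jy_ig_k\chi_i-\lambda_1u_k.\label{eq:noise}
\end{align}
Every other coordinate has force $-\lambda_1w$. For AdamW, \eqref{eq:noise} gives
\begin{equation}\label{eq:Y}
\begin{gathered}
z_{i,t}=(1-\eta\lambda)^tz_{i,0}+jy_iY_{i,t},\\
Y_{i,t}=\eta\sum_{t'<t}(1-\eta\lambda)^{t-1-t'}\Psi_{i,t'},\qquad
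\Psi_{i,t}=\sum_{k\in\cB_i}g_kU_t[g_k\chi_i]\ge0 .
\end{gathered}
\end{equation}
As in \citet{tang}, the Cauchy--Schwarz inequality gives
\[
|U_t|\le\kappa:=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}},\qquad \kappa\ge1 .
\]
An Adam weight moves by at most $\kappa\eta$ per step. An AdamW weight that starts in $[-\kappa/\lambda,\kappa/\lambda]$ stays there and moves by at most $2\kappa\eta$ per step.

\subsection{Preliminary Lemmas}
Call sample $i$ \emph{active} for the neuron $(j,r)$ if $y_i=j$ and $z_{i,0}\ge\sigma_1/2$.

\begin{lemma}[Data and initialization]\label{lem:event}
Fix a deterministic $x=O(\sqrt{\log\Lambda})$. With probability $1-O(n^{-2})$ the following hold for all samples and neurons.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item The sets $\cB_i$ are disjoint, and each label occurs at least $0.45n$ times.
\item $\|\Wb^{(0)}\|_\infty\le\Lambda\sigma_0$, $\|\bz_i\|_\infty\le\Lambda\sigma_p$, $\|\bz_i\|_1\le s\sigma_p$ and $\|\bz_i\|_2^2\in[s\sigma_p^2/2,2s\sigma_p^2]$. At least $s/4$ indices $k\in\cB_i$ have $g_k\ge\sigma_p$.
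\item Each class has a neuron with $a_0\ge\sigma_0$. Each sample is active for some neuron. Each neuron has at least $n/20$ active samples.
\item $|\sum_{k\in\cB_i}g_k\soft(u_{k,0},\eta t)|\le\Lambda^2\sigma_1$ for $0\le t\le T$.
\item At least $\tOm(s)$ indices $k\in\cB_i$ have $g_k\ge\sigma_p$ and $u_{k,0}\ge4\kappa x\sigma_0$.
\item Simultaneously for all $\phi:[0,\infty)^2\to[0,1]$ that are nondecreasing in the first variable and nonincreasing in the second,
\[
\Big|\sum_{k\in\cB_i}\sgn(u_{k,0})\,\phi(|u_{k,0}|,g_k)\Big|=\tO(\sqrt s).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Some two supports meet with probability at most $n^2s^2/(d-1)=O(n^{-2})$. The other claims in (E1)--(E5) fail with negligible probability, by Gaussian and binomial tail bounds and a union bound. For (E3), given the data, a sample is active for a neuron of its class with probability at least $\mathbb P(\mathcal N(0,1)\ge1/\sqrt2)>0.23$. These events are independent, and $m\ge\Lambda^2$. For (E4), given the weights and supports, the sum is a centered Gaussian with standard deviation at most $\Lambda\sigma_1$. For (E5), each index qualifies with probability $\Lambda^{-O(1)}$.

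Claim (E6) is a weak form of the classical upward matching bound \citep{rhee}, and we include the standard dyadic proof. Map the points $(|u_{k,0}|,g_k)$ to independent uniform points of $[0,1]^2$, reversing the second axis. Their signs are independent fair coins. By integrating over level sets, it suffices to treat the indicator of an upward-closed set.

Choose $L$ with $s\le4^L<4s$. Except with negligible probability, every dyadic square of level $l\le L$ contains at most $\Lambda^2s4^{-l}$ points and has signed sum at most $\Lambda^2\sqrt s\,2^{-l}$ in absolute value. An upward-closed set splits at most one square on each diagonal, hence at most $2^{l+1}$ squares of level $l$. It is therefore a disjoint union of at most $4\cdot2^l$ whole squares of each level $l\le L$, and of parts of at most $2^{L+1}$ squares of level $L$. Its signed sum is at most $4(L+1)\Lambda^2\sqrt s+2^{L+1}\Lambda^2$ in absolute value.
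\end{proof}

From now on we work on this event. All weights and forces are then $n^{O(1)}$, so terms older than $\tau$ steps contribute $\negl$ to $M_t$ and $V_t$. Moreover,
\begin{equation}\label{eq:early}
\eta t=\tO(\sigma_0)\quad\Longrightarrow\quad\|\Wb^{(t)}\|_\infty=\tO(\sigma_0),\quad|b_i|=\tO(1/n),\quad\ell_i\in[1/3,2/3].
\end{equation}

\begin{lemma}[The normalized update]\label{lem:filter}
Let $|h|\le n^{O(1)}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose $t\ge\tau$, $\theta=o(1)$, $\epsilon\le\theta|H|$, and $h=(1+O(\theta))H$ on $[t-\tau,t]$. Then $U_t=\sgn(H)+O(\theta)+\negl$.
\item Suppose $h=p-e$ with $p,e\ge0$ on $[t-2\tau,t]$, and put $X_t=\sum_{t'=t-2\tau}^t\min\{1,e_{t'}/\epsilon\}$. Then
\[
U_t\ge-\kappa X_t-\negl,\qquad
\sum_{t'=t-\tau}^t[U_{t'}]_+\ge\frac{1-\beta_1}6\min\{1,p_t/\epsilon\}-X_t-\negl .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by substitution. The first bound in (b) is trivial if $X_t\ge1$. Otherwise $M_t\ge-\epsilon X_t-\negl$, which implies it.

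For the second bound put $G=p_t\wedge\epsilon$ and $c_1=(1-\beta_1)/4$. The bound is trivial if $G\le\beta_2^{\tau/8}$ or $X_t\ge c_1G/\epsilon$. Otherwise $e<c_1G$ on $[t-2\tau,t]$, and $h_t\ge3G/4$. Let $t^*\le t$ maximize $\beta_2^{(t-t^*)/4}|h_{t^*}|$. The polynomial bound on $h$ forces $t^*\ge t-\tau$. Since $|h_{t^*}|\ge3G/4$ and $h_{t^*}>-c_1G$, we have $h_{t^*}\ge3G/4$.

Maximality gives $V_{t^*}\le(1-\beta_2)\sum_l\beta_2^{l/2}h_{t^*}^2\le2h_{t^*}^2$. As $\beta_1^\tau\le\beta_2^{\tau/2}$, we also have
\[
M_{t^*}\ge(1-\beta_1)h_{t^*}-c_1G-\beta_1^\tau n^{O(1)}\ge(1-\beta_1)h_{t^*}/2 .
\]
Hence $U_{t^*}\ge(1-\beta_1)G/(6\epsilon)$.
\end{proof}

Applying (b) with $e=0$ to the $s/4$ coordinates in (E2) gives, for AdamW,
\begin{equation}\label{eq:visit}
\sum_{t'=t-\tau}^t\Psi_{i,t'}\ge\Omega(s\sigma_p)\min\{1,\sigma_p\chi_{i,t}/\epsilon\}-\negl .
\end{equation}

The next lemma handles small batches, which may miss a class. Call a step \emph{$j$-rich} if at least a quarter of its batch has label $j$. We use that the exponential moment bound behind Hoeffding's inequality also holds for sampling without replacement \citep{hoeffding}.

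\begin{lemma}[Drift]\label{lem:drift}
For every constant $C_1\ge1$ there are $c_2,\theta_0>0$, depending only on $C_1,\beta_1,\beta_2$, such that the batches have the following properties except with negligible probability. For each $j$, any $\tau$ consecutive steps contain a $j$-rich step. Further, let $t\ge\tau$, $G\ge\epsilon$ and $|h|\le n^{O(1)}$. Suppose that on $[t-\tau,t+\tau)$ we have $-\theta_0G\le h\le C_1G$, with $h\ge G$ at $j$-rich steps. Then $\sum_{t'=t}^{t+\tau-1}U_{t'}\ge c_2\tau$.
\end{lemma}
\begin{proof}
Cut a window of $\tau$ steps into $N=\lfloor\tau/l\rfloor$ blocks of length $l$ and a remainder, where $l$ is a large constant. Call a block empty if it has no $j$-rich step. By (E1), Hoeffding's inequality and the independence of epochs, $k$ given blocks are all empty with probability at most $e^{-2kl/25}$. For $k=\lceil N/l^2\rceil$, the probability that some $k$ blocks are empty is at most $(el^2e^{-2l/25})^k\le2^{-k}=\negl$. So we may assume that every window has at most $N/l^2$ empty blocks.

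Let $\theta_0\le(1-\beta_1)/4$. On $[t,t+\tau)$ we have $\sqrt V+\epsilon\le3C_1G$ and $M\ge-2\theta_0G$. At a rich step, $U\ge c':=(1-\beta_1)/(6C_1)$. Within $2l$ steps after a rich step, $V\ge(1-\beta_2)\beta_2^{2l}G^2$. Every other step lies in an empty block, the successor of one, the first block or the remainder. Thus
\[
\sum_{t'=t}^{t+\tau-1}U_{t'}\ge c'N(1-l^{-2})-\kappa(2N/l+2l)-2\theta_0\tau(1-\beta_2)^{-1/2}\beta_2^{-l}.
\]
Choosing $l$ large and then $\theta_0$ small makes this at least $c'N/2$.
\end{proof}

\section{Proofs}\label{app:proofs}
\subsection{Lemmas Common to Adam and AdamW}

\begin{lemma}[Noise memorization, upper bound]\label{lem:upper}
For both algorithms and $\eta t\le1$, we have $|z_{i,t}|=\tO(\sigma_0+\eta t\,s\sigma_p/K)$. For Adam with $K\ge\Lambda^3$, we also have $|\wb^{(t)}[k]|\le2\delta$ for all $k\ge2$ and $t\ge T_2:=3\Lambda\sigma_0/\eta$.
\end{lemma}
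\begin{proof}
Call step $t$ \emph{busy} for $i$, and for the coordinates in $\cB_i$, if $t<\tau$ or if $i$ was used during $[t-\tau,t]$. Otherwise call it \emph{idle}. For a coordinate outside all supports, only the steps $t<\tau$ are busy. Any $N$ consecutive steps contain $O(\tau(N/K+1))$ busy ones.

For AdamW, $\Psi_{i,t}$ is at most $\kappa s\sigma_p$ at busy steps and negligible at idle steps. The claim follows from~\eqref{eq:Y} and (E4).

For Adam, consider one coordinate $w$. At an idle step with $|w_t|\ge\delta$, Lemma~\ref{lem:filter}(a) with $H=-\lambda w_t$ gives
\begin{equation}\label{eq:idle}
w_{t+1}=w_t-\eta\sgn(w_t)(1+\tO(\delta)).
\end{equation}
Until the first time that $|w|<\delta$, the weight therefore differs from $\soft(w_0,\eta t)$ by $\tO(\delta+\eta t/K)$. After that time both quantities are $\tO(\delta+\eta t/K)$. Indeed, $|\soft(w_0,\eta t)|$ is nonincreasing, and above the level $\delta$ the value $|w|$ increases only at busy steps. Summing over $\cB_i$ and using (E2) and (E4) proves the first claim.

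If $K\ge\Lambda^3$, then during any $N$ consecutive steps with $|w|\ge\delta$, \eqref{eq:idle} shows that $|w|$ falls by at least $\eta N/2-O(\eta\tau)$. So $|w|$ drops below $\delta$ before time $T_2$ and never again exceeds $2\delta$.
\end{proof}

Let $x_0=\sqrt{2\log(4m\Lambda)}$ for Adam and $x_0=\Lambda$ for AdamW. Put
\[
x=2x_0+4\kappa+5,\qquad T_1=\lfloor x\sigma_0/\eta\rfloor .
\]
We use (E5) only for Adam, with this $x$.

\begin{lemma}[Noise memorization, lower bound]\label{lem:lower}
Under the hypotheses of Theorem~\ref{thm:adam-large} or~\ref{thm:adamw-large}, if $i$ is active for a neuron, then
\[
z_{i,t}\ge\sigma_1/4+\tOm(\eta t\,s\sigma_p/K)\qquad\text{for all }t\le T_1 .
\]
\end{lemma}
\begin{proof}
We use induction on $t$, and drop the index $i$. Suppose $z\ge\sigma_1/4$ before time $t$. By~\eqref{eq:early}, $b\ge\sigma_1/5$ at those times. So every nonzero value of $\chi$ before time $t$ is at least
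\[
\chi_{\min}:=\sigma'(\sigma_1/5)/(3B)=\tTh(\sigma_0^{q-1}/B),\qquad\text{and}\qquad \epsilon=o(\sigma_p\chi_{\min}).
\]
The sample has been used at least $t/K-1$ times. For AdamW, \eqref{eq:Y} and~\eqref{eq:visit} now give the claim, since $\eta\lambda T_1=o(1)$. The rest of the proof concerns Adam.

\emph{Step 1: one update.} For $k\in\cB_i$ put
\[
\theta_k=\frac{\lambda(\Lambda+\kappa x)\sigma_0}{g_k\chi_{\min}}=\tO\Big(\frac{\sigma_p}{Pg_k}\Big),\qquad
f_{t'}(u,g)=\frac{\lambda u}{\sqrt{g^2V_{t'}[\chi]+\lambda^2u^2}+\epsilon}.
\]
We claim that if $t'<t$ and $|u_{k,t'}|\ge\delta$, then
\begin{equation}\label{eq:onestep}
u_{k,t'+1}\ge u_{k,t'}-\eta f_{t'}(u_{k,t'},g_k)-\eta e_{k,t'}+\eta\,\frac{1-\beta_1}4\,\mathbf 1\{g_k\ge\sigma_p,\ i\in\cI_{t'},\ t'\ge\tau\},
\end{equation}
where $0\le e_{k,t'}=\tO(\delta)+O(\theta_k)\mathbf 1\{t'\text{ busy}\}+O(1)\mathbf 1\{t'<\tau\}$.

Since $|U|\le\kappa$ and $|f|\le1$, this is trivial if $t'<\tau$, or if $t'$ is busy and $\theta_k>1/4$. In the remaining cases expand $(g_k\chi-\lambda u_k)^2$. The cross term is at most $2\theta_kg_k^2\chi^2$ in absolute value, and it vanishes when $\chi=0$. Also $u_k=(1+\tO(\delta))u_{k,t'}$ on $[t'-\tau,t']$. Hence
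\begin{align*}
V_{t'}[h]&=\big(1+\tO(\delta)+O(\theta_k)\mathbf 1\{t'\text{ busy}\}\big)\big(g_k^2V_{t'}[\chi]+\lambda^2u_{k,t'}^2\big),\\
M_{t'}[h]&=g_kM_{t'}[\chi]-(1+\tO(\delta))\lambda u_{k,t'},
\end{align*}
where the first factor in $V_{t'}[h]$ is at least $1/3$. The second term of $M_{t'}[h]$ contributes $-f_{t'}$ to $U_{t'}$, up to the error $e_{k,t'}$. The first term contributes a nonnegative amount.

If the indicator in~\eqref{eq:onestep} equals one, then $\theta_k=o(1)$. Moreover $\chi\le3\chi_{t'}$ on $[t'-\tau,t']$, because $\ell\in[1/3,2/3]$ and $b$ changes by a factor $1+o(1)$. So $\sqrt{V_{t'}[h]}+\epsilon\le4g_k\chi_{t'}$, and the first term contributes at least $(1-\beta_1)/4$. This proves~\eqref{eq:onestep}.

With $E_k=\eta\sum_{t'<t}e_{k,t'}$, the count of busy steps gives
\begin{equation}\label{eq:errors}
\sum_kg_k(E_k+\delta)=\tO\Big(\delta s\sigma_p+\frac{\eta t\,s\sigma_p}{KP}\Big).
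\end{equation}

\emph{Step 2: the decay cancels.} Keep the realized sequence $V_{t'}[\chi]$ fixed, and define
\[
\Phi_0(u,g)=u,\qquad \Phi_{t'+1}=\Phi_{t'}-\eta f_{t'}(\Phi_{t'},g).
\]
Differentiation gives $0\le\partial_uf_{t'}\le\min\{\lambda/\epsilon,1/|u|\}$. Since $\epsilon\ge\lambda\eta$, each map $u\mapsto u-\eta f_{t'}(u,g)$ is odd, nondecreasing and $1$-Lipschitz. For $u\ge0$ it is also nondecreasing in $g$.

Consequently, for $u\ge0$, the function $R(u,g)=u-\Phi_t(u,g)$ takes values in $[0,\eta t]$, is nondecreasing in $u$ and is nonincreasing in $g$. For $g\le\Lambda\sigma_p$ write $gR=\Lambda\sigma_pR-[\Lambda\sigma_p-g]_+R$. Both terms have the monotonicity required in (E6). That bound is uniform in $\phi$, so it applies although $R$ depends on the trajectory. With $\tilde u_{k,t'}=\Phi_{t'}(u_{k,0},g_k)$ we obtain
\begin{equation}\label{eq:cancel}
\sum_kg_k\tilde u_{k,t}\ge z_0-\tO(\eta t\sqrt s\,\sigma_p).
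\end{equation}

\emph{Step 3: comparison.} We show that every $k$ satisfies
\begin{equation}\label{eq:compare}
u_{k,t}\ge\tilde u_{k,t}-2E_k-3\delta .
\end{equation}
The maps in Step 2 are nondecreasing and $1$-Lipschitz. So~\eqref{eq:onestep} gives $u_k\ge\tilde u_k-E_k$ up to and including the first time that $|u_k|<\delta$. From that time on, $\tilde u_k\le\delta+E_k$, because $\tilde u_k$ keeps its sign and moves toward zero. Also $u_k\ge-2\delta-E_k$ from that time on, because $f_{t'}\le0$ whenever $u_k\le-\delta$. This proves~\eqref{eq:compare}.

For the $\tOm(s)$ indices in (E5), both $u_k$ and $\tilde u_k$ stay above $3\kappa x\sigma_0\ge3\eta T_1$. In that region the slope of each map lies in $[1-1/(3T_1),1]$. A product of at most $T_1$ such slopes lies in $[2/3,1]$. Unrolling~\eqref{eq:onestep} gives, for these indices,
\[
u_{k,t}\ge\tilde u_{k,t}+\frac{1-\beta_1}6\,\eta\,(t/K-1-\tau)-E_k .
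\]
Multiply by $g_k$ and sum, using~\eqref{eq:compare} for the other indices. By~\eqref{eq:errors} and~\eqref{eq:cancel},
\[
z_t\ge\frac{\sigma_1}2-\tO(\delta s\sigma_p)+\frac{\eta t\,s\sigma_p}K\Big(\tOm(1)-\tO(1/P)-\tO(K/\sqrt s)\Big).
\]
Here $K/\sqrt s=\tO(\gamma)=n^{-\Omega(1)}$, and the second term is $o(\sigma_1)$. This closes the induction.
\end{proof}

\begin{lemma}[Stage I, reversal of the features]\label{lem:flip}
Assume the hypotheses of Theorem~\ref{thm:adam-large} or~\ref{thm:adamw-large}. Except with negligible probability, every neuron with $a_0\le x_0\sigma_0$ has $a_{T_1}\le-\sigma_0$.
\end{lemma}
\begin{proof}
Put $Z=\sigma_0s\sigma_p/K\ge\sigma_0$ and $\psi_i=\ell_i\sigma'(b_i)$. By Lemma~\ref{lem:upper} and~\eqref{eq:early}, $\psi_i=\tO(Z^{q-1})$ up to time $T_1$. For $\sigma_0/\eta\le t\le T_1$, Lemma~\ref{lem:lower} gives $\psi_i=\tOm(Z^{q-1})$ for the active samples. By (E3),
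\[
H_t:=\frac\alpha n\sum_{i=1}^n\psi_{i,t}=\tTh(\alpha Z^{q-1}),\qquad\text{where}\quad
\alpha Z^{q-1}=(\sigma_0K_\star/K)^{q-1}\ge P\sigma_0^{q-1}.
\]
Freeze the values $\psi_i$ at the start of an epoch. They are independent of that epoch's permutation. By Hoeffding's inequality, except with negligible probability, every batch average of the frozen values is within $\Lambda\max_i\psi_i/\sqrt B$ of their full average. Since $B\ge P$, this error is $o(H_t/\alpha)$. Over $K+\tau$ steps each $\psi_i$ changes by $\tO(\eta ns\sigma_p)$, which is also $o(H_t/\alpha)$.

The first and last terms of~\eqref{eq:feature} are $\tO(\sigma_0^{q-1})=o(H_t)$. Thus for $\sigma_0/\eta+\tau\le t\le T_1$ we have $h=-(1+o(1))H_t$ on $[t-\tau,t]$. By Lemma~\ref{lem:filter}(a), $a$ decreases by at least $\eta/2$ at each such step. Hence
\[
a_{T_1}\le\big(x_0+2\kappa-(x-1)/2+o(1)\big)\sigma_0\le-\sigma_0 .\qedhere
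\]
\end{proof}

\begin{lemma}[Stage II, the sign is preserved]\label{lem:trap}
Consider AdamW, or Adam with $c_\epsilon\ge6q/(1-\beta_1)$. If $a_{T_1}\le-\sigma_0$, then $a_t<0$ for all $t\ge T_1$.
\end{lemma}
\begin{proof}
Put $A_t=-a_t$ and define $\vartheta$ by $\vartheta^{q-1}=(1+\beta_1)/2$. Then $1-\vartheta\ge(1-\beta_1)/(2q-2)$. We prove by induction on $t\ge T_1$ that $A_t>0$ and $|a_{t-l}|\le\vartheta^{-l}A_t$ for $0\le l\le t$. This holds at $T_1$, because the steps have size $O(\eta)=o(\sigma_0)$.

By~\eqref{eq:feature}, $h\le q|a|^{q-1}+\lambda_1|a|$ at all times. Since $(1-\beta_1)\sum_l(\beta_1\vartheta^{1-q})^l=1+\beta_1$, the induction hypothesis gives $M_t\le2qA_t^{q-1}+2\lambda_1A_t$. Therefore
\[
U_t\le\min\{\kappa,2qA_t^{q-1}/\epsilon\}+2\lambda_1A_t/\epsilon\le O(A_t\epsilon^{-1/(q-1)})+2\lambda_1A_t/\epsilon .
\]
We have $\eta\epsilon^{-1/(q-1)}=O(\sqrt{\eta/\lambda})=o(1)$, $\eta\lambda_2=o(1)$ and $2\eta\lambda_1/\epsilon\le(1-\beta_1)/(3q)$. It follows that $A_{t+1}=(1-\eta\lambda_2)A_t-\eta U_t\ge\vartheta A_t$, which closes the induction.
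\end{proof}

\begin{lemma}[Test error]\label{lem:test}
For both algorithms, except with negligible probability, the following holds for all $t\le T$. If every neuron has $a_t\le0$, then $\err_\cD(\Wb^{(t)})\ge\frac12-n^{-\Omega(1)}$.
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to a near tie.} Draw the test noise $\bz$ and pair it with both labels. Let $\mathcal G$ be the event that both inputs are classified correctly. Then $\err_\cD\ge(1-\mathbb P(\mathcal G))/2$. Put
\[
z_{j,r}=\la\wb_{j,r},\bz\ra,\quad \bar z=\max_{j,r}[z_{j,r}]_+,\quad A=\max_{j,r}|a_{j,r}|,\quad f=\sum_{j,r}j\,\sigma(z_{j,r}).
\]
For the label $y$, the mean value theorem gives
\[
F_y-F_{-y}\le yf-\sum_r|a_{-y,r}|^q+R,\qquad R:=2mq\,\alpha A(\bar z+\alpha A)^{q-1}.
\]
On $\mathcal G$ we therefore have $|f|<R$ and $A^q<2R$. As $m\alpha=o(1)$, the second inequality forces $0<A\le\bar z$. So $\mathcal G$ implies
\begin{equation}\label{eq:tie}
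\bar z>0\quad\text{and}\quad|f|<\theta\bar z^q,\qquad\theta:=2^qmq\alpha .
\end{equation}

\emph{Step 2: independent Gaussians.} Suppose the $z_{j,r}$ are independent centered Gaussians with arbitrary variances. Fix a neuron and condition on the others. The event $\{z_{j,r}>0,\ |f|<\theta z_{j,r}^q\}$ confines $\log z_{j,r}$ to an interval of length $O(\theta)$. The density of $\log|\mathcal N(0,1)|$ is bounded. A union bound shows that~\eqref{eq:tie} has probability $O(m\theta)$.

\emph{Step 3: near independence.} A coordinate $k\ge2$ outside the training supports equals $\pi_t(\wb_{j,r}^{(0)}[k])$ at time $t$, for a deterministic odd function $\pi_t$. Define $\tilde\wb_{j,r}[k]=\pi_t(\wb_{j,r}^{(0)}[k])$ for all $k\ge2$. The test support $S$ avoids the training supports with probability $1-O(n^{-3})$, and then $z_{j,r}=\la\tilde\wb_{j,r},\bz\ra$.

Let $\Gamma_S$ be the Gram matrix of the normalized nonzero vectors among the restrictions $\tilde\wb_{j,r}|_S$. Given $S$, it is the correlation matrix of the nondegenerate Gaussians $\la\tilde\wb_{j,r},\bz\ra$. If $\|\Gamma_S-I\|_F\le1/2$, the Kullback--Leibler divergence of their law from the product of its marginals is $-\frac12\log\det\Gamma_S\le\frac12\|\Gamma_S-I\|_F^2$. By Pinsker's inequality and Step 2,
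\[
\mathbb P(\mathcal G)\le O(m^2\alpha+n^{-3})+\Delta_t,\qquad\Delta_t:=\mathbb E_S\min\{1,2\|\Gamma_S-I\|_F\}.
\]
Over the initialization, the entries $\tilde\wb_{j,r}[k]$ are i.i.d.\ and symmetric. Each off-diagonal entry of $\Gamma_S$ thus has second moment at most $1/s$, and $\mathbb E\Delta_t\le4m/\sqrt s$. Changing the initial weights at one coordinate $k$ changes $\Delta_t$ by at most $s/(d-1)$. By McDiarmid's inequality,
\[
\mathbb P(\Delta_t>\mathbb E\Delta_t+1/n)\le\exp\big(-2(d-1)/(ns)^2\big)=e^{-\Omega(n^2)}.
\]
A union bound over $t\le T$ finishes the proof.
\end{proof}

\subsection{Proof of Stochastic Adam}

\begin{lemma}[Negative features vanish]\label{lem:negative}
For Adam with $K\ge\Lambda^3$, except with negligible probability, every neuron has $a_t\ge-\tO(\sigma_0)$ for all $t\le T$, and $a_t\ge-2\delta$ for all $t\ge T_3:=\Lambda^2\sigma_0/\eta$.
\end{lemma}
\begin{proof}
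After time $T_2$, Lemma~\ref{lem:upper} gives $|z_i|\le2\delta s\sigma_p$. If also $a\le-\delta/2$, then
\begin{equation}\label{eq:smallpush}
\alpha\sigma'(b_i)\le q\alpha(2\delta s\sigma_p+\alpha|a|)^{q-1}=o(\lambda|a|+|a|^{q-1}).
\end{equation}
Let $t\in[T_2+\tau,T_3]$ and $a_t\le-\delta$. By~\eqref{eq:feature}, \eqref{eq:early} and~\eqref{eq:smallpush}, Lemma~\ref{lem:drift} applies to the class $-j$ with $G=(\lambda|a_t|+|a_t|^{q-1})/8$ and $C_1=9q$. It gives $a_{t+\tau}\ge a_t+c_2\eta\tau$. At time $T_2+\tau$ we have $|a|=O(\Lambda\sigma_0)$. So $a\ge-\delta$ at some time in $[T_2+\tau,T_3]$.

Afterwards, suppose $-2\delta\le a_t\le-3\delta/2$. Since $\delta^{q-2}=o(\lambda)$, \eqref{eq:smallpush} gives $h\ge\lambda\delta/2$ on $[t-\tau,t]$, and so $U_t>0$. Hence $a$ never falls below $-2\delta$. Up to time $T_3$, the first claim follows from~\eqref{eq:early}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:adam-large}}
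All neurons have $a_0\le x_0\sigma_0$, except with probability $2me^{-x_0^2/2}=1/(2\Lambda)$. By Lemmas~\ref{lem:flip} and~\ref{lem:trap}, all features are then negative from time $T_1\le1/\eta$ on. Lemma~\ref{lem:test} gives the test error bound. If $K\ge\Lambda^3$, Lemmas~\ref{lem:upper} and~\ref{lem:negative} give $\|\Wb^{(t)}\|_\infty\le2\delta$ for $t\ge1/\eta$. The other exceptional events have total probability $O(n^{-2})$.\qed

\subsubsection{Proof of Theorem~\ref{thm:adam-mini}}
Here $K\ge K_\star\ge\Lambda^3$. The two parts of Lemma~\ref{lem:upper} show that at all times $|z_i|=\tO(\sigma_0+\sigma_0s\sigma_p/K)$. In particular $|z_i|=\tO(1/n)$ and $\gamma|z_i|=\tO(\gamma\sigma_0+\sigma_0/P)=o(\sigma_0)$. Thus
\begin{equation}\label{eq:dominate}
a\ge\sigma_0/2\quad\Longrightarrow\quad\alpha\sigma'(b_i)\le q(\gamma|z_i|+\gamma\alpha a)^{q-1}=o(a^{q-1}),\qquad\lambda a\le2^{q-2}c\,a^{q-1}.
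\end{equation}

\emph{Each class learns its feature.} Put $A_j=\max_ra_{j,r}$ and $a_*=m^{-1/q}$. Suppose $t\ge\tau$ and $0.6\sigma_0\le A_{j,t}\le a_*$. On $[t-\tau,t+\tau)$ we have $A_j\le2a_*$. By Lemma~\ref{lem:negative}, every sample of class $j$ has $b_i\le\tO(1/n)$ at the neurons of class $j$. So $F_j(\Wb,\xb_i)\le2^q+1$ and $\ell_i\ge\ell_*:=1/(1+e^{2^q+1})$ for these samples.

Apply Lemma~\ref{lem:drift} to the neuron attaining $A_{j,t}$, with $G=\ell_*A_{j,t}^{q-1}/2$ and $C_1=3q/\ell_*$. By~\eqref{eq:feature} and~\eqref{eq:dominate}, its hypotheses hold if $c$ is small enough. We obtain $A_{j,t+\tau}\ge A_{j,t}+c_2\eta\tau$. By (E3), $A_{j,\tau}\ge0.6\sigma_0$. Since $a_*=o(1)$ and $A_j$ moves by at most $\kappa\eta$ per step, $A_j$ reaches $a_*$ before time $1/\eta$ and stays above $a_*/2$ afterwards.

\emph{Features stay below $2\Lambda$.} As long as this bound holds, Lemma~\ref{lem:negative} gives $F_{-y_i}(\Wb,\xb_i)\le1$ for all $i$. If a neuron of class $j$ has $a_t\ge\Lambda+1$, then on $[t-\tau,t]$ all samples of class $j$ have $\ell_i\le e^{1-\Lambda^q}=\negl$. So $h\le\negl-\lambda\Lambda$ there, and $U_t<0$. The bound therefore persists.

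\emph{Classification.} Let $t\ge1/\eta$ and take any input with $\|\bz\|_1\le s\sigma_p$. By Lemmas~\ref{lem:upper} and~\ref{lem:negative},
\[
F_{-y}\le m\big[(2\delta)^q+(2\delta s\sigma_p+2\alpha\Lambda)^q\big]<(a_*/2)^q\le F_y .
\]
All training inputs satisfy $\|\bz\|_1\le s\sigma_p$ by (E2). A test input does so with probability $1-e^{-\Omega(s)}$, since $\mathbb E\|\bz\|_1=\sqrt{2/\pi}\,s\sigma_p$.\qed

\subsection{Proof of Stochastic AdamW}
In this subsection $D>8$, so that $\mu:=n/(s\sigma_p)=n^{-\Omega(1)}$. Note that $\sigma_0+\alpha=\tO(\mu)$.

Fix a neuron and a set $J\subseteq[n]$. Let $X_t^J$ be the quantity $X_t$ of Lemma~\ref{lem:filter}(b) for $e=\alpha\sum_{i\in J}\chi_i$. The function $\min\{1,\cdot\}$ is subadditive and $\alpha=\tTh(\sigma_p)$. So~\eqref{eq:visit} gives
\[
X_t^J\le\tO\Big(\frac1{s\sigma_p}\Big)\sum_{i\in J}\sum_{t'=t-3\tau}^t\Psi_{i,t'}+\negl .
\]
Since $(1-\eta\lambda)^{-3\tau}\le2$, summation yields
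\begin{equation}\label{eq:budget}
\eta\sum_{t'<t}(1-\eta\lambda)^{t-1-t'}X_{t'}^J\le\tO\Big(\frac1{s\sigma_p}\Big)\sum_{i\in J}Y_{i,t}+\negl .
\end{equation}

\begin{lemma}[Bounds for all times]\label{lem:apriori}
Let $Q_i=\exp\big(\sum_r\sigma(\la\wb_{y_i,r},\bz_i\ra)\big)$. For AdamW with any $K$, the following hold for all $t\le T$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $-\tO(\mu)\le a\le2\Lambda$ and $z_i\le\Lambda$ for all neurons and samples, and $F_{-y_i}(\Wb,\xb_i)=\tO(\mu^q)$.
\item $Q_{i,t}\le1+\tO\big((\min\{\eta t,1/\lambda\}+\eta K)/(n\epsilon)\big)$.
\item For a neuron of class $j$ and $J=\{i:y_i=-j\}$, the left side of~\eqref{eq:budget} is $\tO\big(\mu(\sigma_0+\alpha\min\{\eta t,1\})\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume inductively that $-1/(2m)\le a\le2\Lambda$ and $z_i\le\Lambda$ for all neurons and samples before time $t$. If $y_i=-j$, then $z_i\le\Lambda^2\sigma_1$ at all times by~\eqref{eq:Y}. Hence $F_{-y_i}(\Wb,\xb_i)\le1$ before time $t$. Replacing $b_i$ by $z_i$ changes $F_{y_i}$ by $\tO(\alpha)\le1$. So $\ell_i\le e^2/Q_i$ before time $t$.

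\emph{Proof of (b).} Let $t'<t$, and let $\bar\Psi_{t'}$ be the sum of $\Psi_{i,t'}$ over the neurons of class $y_i$. By~\eqref{eq:Y},
\[
\log Q_{i,t'+1}\le(1-\eta\lambda)\log Q_{i,t'}+\tO(\eta)\bar\Psi_{t'},
\]
and the last term is $\tO(\eta s\sigma_p)=o(1)$. Using $Q^{1-\eta\lambda}\le(1-\eta\lambda)Q+\eta\lambda$ we get
\[
Q_{i,t'+1}-1\le(1-\eta\lambda)(Q_{i,t'}-1)+\tO(\eta)\,Q_{i,t'}\bar\Psi_{t'} .
\]
Now $\Psi_{i,t'}\le\|\bz_i\|_2^2M_{t'}[\chi_i]/\epsilon$, and each nonzero $\chi_i$ is $\tO(1/(BQ_i))$. Also $Q_i$ grows by a factor at most $1+o(1)$ per step. Therefore
\[
Q_{i,t'}\bar\Psi_{t'}\le\tO\Big(\frac1{B\epsilon}\Big)\sum_{l=0}^{t'}\Big(\frac{1+\beta_1}2\Big)^l\mathbf 1\{i\in\cI_{t'-l}\}.
\]
Sample $i$ is used once per epoch. Unrolling the recursion gives
\[
Q_{i,t}-1\le\tO\Big(\frac\eta{B\epsilon}\Big)\Big(1+\frac{\min\{t,1/(\eta\lambda)\}}K\Big),
\]
which is (b). In particular $Q_{i,t}\le n^{O(1)}$. For $y_i=j$ this gives $z_{i,t}\le O(\Lambda^{1/q})\le\Lambda$ and $Y_{i,t}\le2\Lambda$.

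\emph{Proof of (c).} Let $y_i=-j$, and put $\bar a=\max_{t'<t}|a_{t'}|=\tO(\sigma_0+\min\{\eta t,1\})$. If $z_i\le-\alpha\bar a-2\kappa\tau\eta s\sigma_p$ at some step before $t$, then $b_i\le0$ at that step and the preceding $\tau$ steps. So $\Psi_i$ is negligible at that step. It follows that $z_{i,t}\ge-\Lambda^2\sigma_1-\alpha\bar a-\tO(\eta s\sigma_p)$, and hence
\[
Y_{i,t}=\tO(\sigma_0+\alpha\min\{\eta t,1\}).
\]
Inserting this in~\eqref{eq:budget} proves (c).

\emph{Proof of (a).} We have shown that all $Y_{i,t}$ are $\tO(1)$. Lemma~\ref{lem:filter}(b) and~\eqref{eq:budget} with $J=[n]$ give $a_t\ge-\Lambda\sigma_0-\tO(\mu)=-\tO(\mu)\ge-1/(2m)$. If $a_{t-1}\ge\Lambda+1$, the samples of class $j$ have $\ell_i\le e^{1-\Lambda^q}$ on $[t-1-\tau,t-1]$. Then $U_{t-1}\le\negl$ and $a_t<a_{t-1}$. So $a_t\le2\Lambda$, which closes the induction. Finally, $F_{-y_i}(\Wb,\xb_i)=\tO(\mu^q+(\sigma_0+\alpha)^q)=\tO(\mu^q)$.
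\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:adamw-large}}
By (E2), every neuron has $a_0\le x_0\sigma_0$. Lemmas~\ref{lem:flip} and~\ref{lem:trap} show that all features are negative from time $T_1$ on. Lemma~\ref{lem:test} gives the test error bound.

For the training error, fix $i$ and let $\bar z=\max_r\la\wb_{y_i,r},\bz_i\ra$. Lemma~\ref{lem:lower} and (E3) give $\bar z_{T_1}\ge\sigma_1/4$. Suppose $t\ge T_1$ and $\sigma_1/4\le\bar z_t\le1/m$. During the next $N=2K+\tau$ steps we have $F_{y_i}(\Wb,\xb_i)\le1$, so $\ell_i\ge1/4$. During these steps the neuron attaining $\bar z_t$ has $b_i\ge z_i\ge\sigma_1/5$.

Sample $i$ is used in one of the last $2K$ of these steps, and there $\sigma_p\chi_i\ge\epsilon$. By~\eqref{eq:visit}, $z_i$ gains $\Omega(\eta s\sigma_p)$ over the $N$ steps. Weight decay removes at most $\eta\lambda N=\tO(\eta n)=o(\eta s\sigma_p)$. Hence $\bar z$ reaches $1/m$ within $\tO(\mu/\eta)$ steps after $T_1$, and stays above $1/(2m)$ afterwards. For $t\ge1/\eta$ we get $F_{y_i}(\Wb,\xb_i)\ge(2m)^{-q}$, which exceeds $F_{-y_i}(\Wb,\xb_i)$ by Lemma~\ref{lem:apriori}(a).\qed

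\subsubsection{Proof of Theorem~\ref{thm:adamw-mini}}
Fix a class $j$ and put
\[
\rho=\frac K{s\sigma_p},\qquad A_j=\max_ra_{j,r},\qquad a_*=\frac1{\Lambda^3m(1+\lambda)},\qquad
\varphi_t=\min\Big\{\frac{\sigma_0}2+\frac{\eta t}{\Lambda^3},\ \frac{a_*}4\Big\}.
\]
The hypothesis gives $P\gamma\le\rho\le\mu$. Since $n\ge K\ge P\gamma s\sigma_p$, it also gives
\begin{equation}\label{eq:nrho}
n\rho^{q-2}\ge P\alpha s\sigma_p=\tOm(P).
\end{equation}
For a neuron of class $j$, split the force~\eqref{eq:feature} as $h=p-e$, where
\[
p_t=\frac1B\sum_{i\in\cI_t:\,y_i=j}\ell_i\big[\sigma'(a)-\alpha\sigma'(b_i)\big],\qquad e_t=\alpha\sum_{i:\,y_i=-j}\chi_i .
\]
Let $X_t$ be the corresponding quantity from Lemma~\ref{lem:filter}(b).

\emph{Step 1: the gradient stays large enough.} Suppose $A_{j,t}\le a_*$ and $a_t\ge\varphi_t$. We claim that $p_t\ge0$, and that at a $j$-rich step
\begin{equation}\label{eq:push}
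p_t\ge\epsilon\quad\text{if }\eta t\le1,\qquad\qquad\min\{1,p_t/\epsilon\}\ge\Lambda^3\lambda a_*\quad\text{for every }t .
\end{equation}
For $y_i=j$ we have $b_i\le z_i\le\Lambda$, and $\gamma\Lambda=o(a_*)$. If $\eta t\le1$, Lemma~\ref{lem:upper} also gives $\gamma z_i\le\tO(\gamma\sigma_0+\eta t/P)$. In all cases $\gamma b_i\le\varphi_t/2$, so each bracket in $p_t$ is at least $\varphi_t^{q-1}$. Moreover $F_j(\Wb,\xb_i)\le2+\log Q_i$. Thus $p_t\ge0$, and at a rich step $p_t=\Omega(\varphi_t^{q-1}/\max_iQ_{i,t})$. There are three cases.
\begin{itemize}[leftmargin=*]
\item Suppose $\eta t\le\rho/\Lambda^C$, where $C$ is a large constant independent of $C_0$. Lemma~\ref{lem:upper} gives $z_i\le1/m$ and $Q_i\le e$. So $p_t=\Omega(\sigma_0^{q-1})\ge\epsilon$.
\item Suppose $\rho/\Lambda^C<\eta t\le1$. Lemma~\ref{lem:apriori}(b) gives $\epsilon Q_i=\tO(\eta t/n)$, and $\varphi_t=\tOm(\eta t)$. So $p_t/\epsilon=\tOm(n(\eta t)^{q-2})=\tOm(n\rho^{q-2})$, which is at least $1$ by~\eqref{eq:nrho}.
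\item Suppose $\eta t>1$. Then $\epsilon Q_i=\tO(1/(n\lambda))$ and $\varphi_t=\tOm(1)$. So $p_t/\epsilon=\tOm(n\lambda)\ge\lambda$.
\end{itemize}
Since $\Lambda^3\lambda a_*\le\lambda\wedge1$, this proves~\eqref{eq:push}.

Consider a time interval on which the assumptions of Step 1 hold, and cut it into blocks of $2\tau$ steps. The second half of each block contains a $j$-rich step $t$, by Lemma~\ref{lem:drift}. For each complete block except the first, Lemma~\ref{lem:filter}(b) gives
\begin{equation}\label{eq:block}
\sum_{t'\in\text{block}}[U_{t'}]_+\ge\frac{1-\beta_1}6\min\{1,p_t/\epsilon\}-X_t-\negl,\qquad[-U_{t'}]_+\le\kappa X_{t'}+\negl .
\end{equation}
The first block and the incomplete block move $a$ by $\tO(\eta)$.

\emph{Step 2: the feature is learned.} Take a neuron with $a_0\ge\sigma_0$, and let $t_0$ be the first time that $A_j\ge a_*$. We show by induction that
\[
a_t\ge\sigma_0/2+\eta t/\Lambda^3\qquad\text{for }t\le\min\{t_0,1/(\eta(1+\lambda))\}.
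\]
If this holds before time $t$, Step 1 applies on $[0,t)$. There the discount factors in~\eqref{eq:budget} are at least $1/4$. By~\eqref{eq:push}, \eqref{eq:block} and Lemma~\ref{lem:apriori}(c),
\[
a_t\ge\sigma_0+\Omega(\eta t/\tau)-\lambda a_*\eta t-\tO\big(\mu(\sigma_0+\alpha\eta t)\big)-\tO(\eta)\ge\frac{\sigma_0}2+\frac{\eta t}{\Lambda^3}.
\]
The right side exceeds $a_*$ before $\eta t$ reaches $1/(1+\lambda)$. Hence $t_0\le1/\eta$.

\emph{Step 3: the feature is retained.} Suppose $A_j<a_*/4$ at some time in $(t_0,T]$. Let $t_1$ be the last earlier time with $A_j\ge a_*$, and follow the neuron attaining $A_{j,t_1}$. Let $t_2>t_1$ be the first time its feature is below $a_*/4$. Step 1 applies on $(t_1,t_2)$.

Put $\nu=(1-\eta\lambda)^{t_2-t_1}$. Discount factors vary by a factor $1+o(1)$ within a block. By~\eqref{eq:push}, \eqref{eq:block} and Lemma~\ref{lem:apriori}(c),
\[
a_{t_2}\ge\nu a_*+\Omega(\Lambda^3/\tau)(1-\nu)a_*-\tO(\mu)\ge a_*-o(a_*).
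\]
This contradicts the choice of $t_2$. So $A_{j,t}\ge a_*/4$ for all $t\in[1/\eta,T]$.

\emph{Step 4: classification.} For these $t$, every input has $F_y\ge(a_*/4)^q=\tOm(1)$. By Lemma~\ref{lem:apriori}(a), the training error is zero.

With probability $1-O(n^{-3})$, a test input has $\|\bz\|_1\le s\sigma_p$ and a support disjoint from all $\cB_i$. On such a support the weights have only decayed, so $|\la\wb_{j,r},\bz\ra|\le\Lambda\sigma_0s\sigma_p=\tO(1/n)$. Lemma~\ref{lem:apriori}(a) then gives $F_{-y}=\tO(\mu^q+(1/n+\alpha)^q)<F_y$.\qed

\end{document}
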